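# On the Number of Rollouts Needed to Beat Robust Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative learning control (ILC) compensates for an inaccurate model by repeating a task, while robust control must succeed on the first attempt. We determine how much additional modeling error repetition can overcome, and how many repetitions this takes. The model is an arbitrary linear time-invariant system. The true system differs from it by an unknown, time-varying and possibly nonlinear term with Lipschitz constant $\epsilon$.

Once $\epsilon$ exceeds the margin of robust feedback, every deterministic learner needs a number of rollouts proportional to the horizon $H$ to avoid exponentially large cost. The same holds for randomized learners and linear errors in high dimension. Conversely, a variant of ILC attains bounded cost after $O(H)$ rollouts, with dimension-free constants, whenever $\epsilon$ is below the distance from the model to unstabilizability. This limit cannot be raised in general, even for a controller that knows the true system. Between the two margins there is a critical number $r^\star$ of rollouts per time step. Below it, the minimax ratio to the optimal cost is exponential in $H$. Above it, the ratio tends to one.

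## 1. Introduction

ILC uses rollouts on a real system to correct inputs computed from an approximate model (Arimoto et al., 1984; Abbeel et al., 2006). Vemula et al. (2022) set out to explain its success when the model is poor. They bound the suboptimality of its limit point on linear quadratic problems, under smallness conditions on the error and assuming that the iteration converges. They close by asking for which modeling errors ILC is preferable to robust control. We answer this question in terms of worst-case cost on long horizons.

Existing analyses concern particular learning laws. Agarwal et al. (2021) bound planning regret. Liao-McPherson et al. (2022) prove robust convergence under a strong monotonicity condition on the lifted system. Goldsmith (2002) and Verwoerd et al. (2006) relate causal linear ILC to equivalent feedback controllers. Convergent laws can also have very large transients (Lee and Bien, 1997; Bristow and Singler, 2011). Limits that apply to all controllers are known for a single trajectory (Xie and Guo, 2000; Minasyan et al., 2021). To our knowledge, neither the largest error that repeated rollouts can overcome nor the number of rollouts required was known.

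Our first contribution is a lower bound against all learning laws. A rollout observes the system at every time step, so one might expect it to help at every time step. We show that in the worst case it reduces the final state by only one constant factor, however long the horizon is. Consequently, $o(H)$ rollouts do not enlarge the margin of robust control.

Our second contribution is a matching upper bound. A variant of ILC succeeds with $O(H)$ rollouts as long as every complex time-invariant linear system within distance $\epsilon$ of the model is stabilizable. It needs no smallness, sign or actuation assumption, and it never estimates a Jacobian.

Finally, we combine these bounds into a sharp threshold for the number of rollouts per time step. This threshold plays a role similar to the minimal bit rate in control under communication constraints (Nair et al., 2007).

## 2. Problem Setup

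We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. The model is $M=[\hat A\ \ \hat B]\in\mathbb R^{n\times(n+d)}$. With $z_t=(x_t,u_t)$ and $z_H=x_H$, the true system, or *plant*, is
$$x_{t+1}=Mz_t+e_t(z_t),\qquad t=0,\dots,H-1 .$$
A trajectory from the known initial state $x_0$ has cost
$$V=\sum_{t<H}\big(x_t^TQx_t+u_t^TRu_t\big)+x_H^TQ_fx_H ,$$
where $Q,R,Q_f\succ0$. The smallest cost attainable on the plant is $V^\star$.

For $\epsilon>0$, let $\mathcal F_\epsilon$ be the class of plants in which each $e_t$ is $\epsilon$-Lipschitz and $e_t(0)=0$. Let $\mathcal L_\epsilon$ be the subclass with linear $e_t$, and put
$$\Lambda=1+\|M\|/\epsilon .$$
Vemula et al. bound the errors in $A_t$ and $B_t$ separately. For a time-invariant model, rescale $u$ so that both of their bounds equal $\epsilon$. Their class then lies between $\mathcal L_\epsilon$ and $\mathcal L_{\sqrt2\epsilon}$.

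A *learner* knows everything except the maps $e_t$. It performs practice rollouts $0,\dots,k-1$ and is scored on rollout $k$. Each rollout starts at $x_0$. Each input may be any function of everything observed so far, including the current state. Learners are deterministic unless stated otherwise. The minimax cost ratio is
$$W(H,k)=\inf_{\text{learner}}\ \sup_{\mathcal F_\epsilon,\ |x_0|=1}\ \frac{V(\text{rollout }k)}{V^\star}.$$
The class $\mathcal F_\epsilon$ is invariant under $e_t\mapsto e_t(c\,\cdot)/c$, so guarantees for unit $x_0$ scale to all $x_0$.

By *$m$ copies* of the model we mean the map $(x,u)\mapsto \hat Ax+\hat Bu$ on matrices with $m$ columns. The error may couple the columns.

### 2.1 Robust Control

Robust control is the case $k=0$. It is governed by the following analogue of the extremal norm of Barabanov (1988).

**Lemma 1** (proof in Appendix A). *There is a unique $g=g(\epsilon)>0$ for which some norm $N$ satisfies*
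$$\min_u\ \max_{|w|\le\epsilon|z|}N(Mz+w)=gN(x)\qquad\text{for all }x,\text{ where }z=(x,u).\tag{1}$$
*One can take $|x|/\Lambda\le N(x)\le|x|$ and $\max_{|x|=1}N(x)=1$. The function $g$ is strictly increasing, and $\epsilon\le g\le\Lambda\epsilon$. For $\theta\in(0,1]$ and every $z=(x,u)$,*
$$\max_{|w|\le\theta\epsilon|z|}N(Mz+w)\ge\theta gN(x),\qquad\text{and}\qquad g(\theta\epsilon)\ge\theta g(\epsilon).\tag{2}$$

The minimizer in (1) is a feedback law with $N(x_{t+1})\le gN(x_t)$ and $\epsilon|z_t|\le gN(x_t)$. If $g<1$, its cost is bounded uniformly in $H$. If $g>1$, every controller can be forced into exponential growth. The *robust margin* is therefore
$$\epsilon_{\rm rob}=\inf\{\epsilon:g(\epsilon)>1\}.$$

Our second margin is the complex *distance to unstabilizability* (cf. Eising, 1984),
$$\epsilon_{\rm stab}=\min_{\zeta\in\mathbb C,\ |\zeta|\ge1}\sigma_{\min}\big[\hat A-\zeta I\ \ \ \hat B\big].\tag{3}$$
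Neither $\epsilon_{\rm stab}$ nor $\|M\|$ changes when we take copies of the model.

### 2.2 Iterative Learning Control

Consider a window of $T$ steps that starts in state $\xi$, with time counted from the start of the window. Given weights $p_0,\dots,p_T>0$ and estimated model residuals $w=(w_0,\dots,w_{T-1})$, define the plan
$$z(w)=\arg\min\Big\{\sum_{t=0}^Tp_t^2|z_t|^2:\ x_0=\xi,\ x_{t+1}=Mz_t+w_t\Big\},\qquad z_T=x_T.\tag{4}$$
Standard ILC alternates between solving such a problem and replacing $w$ by the observed residuals. This is the algorithm of Vemula et al. with unit step size. Our variant uses designed weights, works window by window, and updates the residuals in a nested order.

> **Algorithm 1: Nested ILC.** Parameters: $T$, weights $p_t$, loop counts $\ell_1,\dots,\ell_T$.
>
> For each complete window, in order:
> 1. Roll out the inputs committed so far and observe the start state $\xi$.
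> 2. Set $w=0$ and call $\mathrm{Learn}(T)$.
> 3. Commit the inputs of $z(w)$.
>
> Use zero inputs in any remaining steps.
>
> $\mathrm{Learn}(0)$ does nothing. $\mathrm{Learn}(j+1)$ does the following:
> 1. Set $w_j=0$.
> 2. Repeat $\ell_{j+1}$ times: call $\mathrm{Learn}(j)$, roll out the committed inputs followed by those of $z(w)$, and set $w_j$ to the observed value of $x_{j+1}-Mz_j$.
> 3. Call $\mathrm{Learn}(j)$.

Each window uses $K=\prod_j(\ell_j+1)$ rollouts.

## 3. Main Results

Our main theorem (proof in Appendix E) describes the whole range between the two margins.

**Theorem 1.** *For every model and every $\epsilon$ with $\epsilon_{\rm rob}<\epsilon<\epsilon_{\rm stab}$, there is $r^\star\in(0,\infty)$ such that*
$$\liminf_{H\to\infty}\frac1H\log W(H,\lfloor rH\rfloor)>0\quad\text{if }0\le r<r^\star,$$
$$\lim_{H\to\infty}W(H,\lfloor rH\rfloor)=1\quad\text{if }r>r^\star .$$
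*The rate $r^\star$ does not depend on $Q,R,Q_f$. With $K$ and $T$ from Theorem 4,*
$$\sup_{0<\kappa\le1/2}\frac{\log\big((1-\kappa)^2g\big)}{\log(10\Lambda/\kappa)}\ \le\ r^\star\le\ \frac KT .$$

**Results for Arbitrary Learners.** The lower bound (proof in Appendix B) holds for every model, including scalar ones. We write $x_t^i$ for the state at time $t$ in rollout $i$.

**Theorem 2.** *Let $\epsilon>0$ and $0<\kappa\le1/2$. For every $H,k,x_0$ and every learner, there is a plant in $\mathcal F_\epsilon$ on which, for all $i\le k$ and $t\le H$,*
$$|x_t^i|\ \ge\ \frac1\Lambda\,\big((1-\kappa)^2g\big)^t\Big(\frac{\kappa}{10\Lambda}\Big)^i|x_0| .$$

The obstruction persists for linear plants, and against randomized learners (proof in Appendix C).

**Theorem 3.** *Let $\epsilon>0$, $0<\kappa\le1/2$ and $m=4n^2dH(H+1)^2(k+1)^3$. For $m$ copies of the model, there are a unit initial state and a distribution on $\mathcal L_\epsilon$ such that every randomized learner has, with probability at least $1/2$,*
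$$|x_H^k|\ \ge\ \frac12\big((1-\kappa)^2g\big)^H\Big(\frac\kappa\Lambda\Big)^k .$$
*Here $g$ is the growth rate of a single copy.*

**Results for Iterative Learning Control.** The upper bound (proof in Appendix D) also allows repeating disturbances, as in tracking problems.

**Theorem 4.** *Let $\epsilon<\epsilon_{\rm stab}$. There are parameters for Algorithm 1 and a constant $C$, all depending only on $\|M\|$, $\epsilon$ and $\epsilon_{\rm stab}$, with the following property. If each $e_t$ is $\epsilon$-Lipschitz and $|e_t(0)|\le\delta$, then the algorithm uses at most $KH/T$ rollouts and returns inputs whose true trajectory satisfies*
$$|z_t|\le C\big(2^{-t/T}|x_0|+\delta\big),\qquad 0\le t\le H .$$

*Conversely, if $\epsilon\ge\epsilon_{\rm stab}$, then for two copies of the model there are a time-invariant plant in $\mathcal L_\epsilon$ and an initial state with $V^\star\to\infty$ as $H\to\infty$. One copy suffices if the minimum in (3) is attained at a real $\zeta$.*

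## 4. Interpreting the Bounds

**Scalar Systems.** Let $\hat A=a$ and $\hat B=b$, with $|a|\ge1$ and $b\neq0$. Then $g=\min_u\big(|a+bu|+\epsilon\sqrt{1+u^2}\big)$. The ratio $(1-|a+bu|)/\sqrt{1+u^2}$ is largest at $u=-a/b$, and the minimum in (3) is attained at $\zeta=a$. Hence
$$\epsilon_{\rm rob}=\frac{|b|}{\sqrt{a^2+b^2}},\qquad\epsilon_{\rm stab}=|b| .$$
Learning can therefore tolerate an error larger by an arbitrary factor. The three regimes are as follows.

| Modeling error | Practice rollouts needed for bounded cost |
|---|---|
| $\epsilon<\epsilon_{\rm rob}$ | None |
| $\epsilon_{\rm rob}<\epsilon<\epsilon_{\rm stab}$ | $\Theta(H)$, attained by ILC |
| $\epsilon\ge\epsilon_{\rm stab}$ | No number suffices |

**Few Rollouts.** Take $k=o(H)$ in Theorem 2, let $H\to\infty$, and then let $\kappa\to0$. The minimax value of $|x_H|^{1/H}$ tends to $g$. The feedback law of Lemma 1 attains this rate with no practice at all.

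**Learning Transients.** The plant in Theorem 2 is bad for all rollouts simultaneously. Above the robust margin, each of the first $\Omega(H)$ rollouts is exponentially large. No choice of filter, step size or inner feedback loop removes this transient. A guarantee at the limit point of ILC can thus take $\Omega(H)$ iterations to apply.

**Linear Plants of Small Dimension.** The dimension in Theorem 3 must grow with $k$. Indeed, $n+d+1$ rollouts with Gaussian inputs almost surely determine a linear plant on all reachable state-input pairs. Theorem 2 shows that nonlinear errors remove this shortcut for deterministic learners even when $n=d=1$.

## 5. Discussion

The comparison between ILC and robust control depends on the rollout budget relative to the horizon. With a sublinear budget, no learner has a larger margin than robust feedback. With a sufficiently large linear budget, ILC works up to the distance to unstabilizability.

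Our constant $K$ is large, and we do not have a closed form for $r^\star$. Algorithm 1 attains the optimal order of rollouts, but we do not claim that it attains $r^\star$. The convergence of $W$ to one also uses an exhaustive search over an initial segment, whose size is independent of $H$ but depends on the dimension. Finally, the upper bounds rely on exactly repeatable rollouts and do not charge for practice. The effect of non-repeating noise remains open, as does the value of randomization in fixed dimension.

## Appendix A. General Results

We repeatedly use the fact that any norm satisfies $\max_\pm N(v\pm w)\ge N(w)$.

**Proof of Lemma 1.** For a norm $N$, put $\|N\|=\max_{|x|=1}N(x)$ and
$$F_N(z)=\max_{|w|\le\epsilon|z|}N(Mz+w)=\max_{\|\Delta\|\le\epsilon}N\big((M+\Delta)z\big).$$
This is a norm with $F_N(z)\ge\epsilon\|N\||z|$. Its quotient $\mathcal TN(x)=\min_uF_N(x,u)$ is a norm as well. Taking $u=0$ for the upper bound gives
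$$\epsilon\|N\||x|\le\mathcal TN(x)\le\Lambda\epsilon\|N\||x|.\tag{5}$$

The norms with $|x|/\Lambda\le N(x)\le|x|$ form a compact convex set of continuous functions on the unit sphere. By (5), the map $N\mapsto\mathcal TN/\|\mathcal TN\|$ preserves this set. It is continuous there because $\mathcal T$ is monotone and positively homogeneous. Schauder's theorem gives a fixed point $N$. It satisfies (1) and $\|N\|=1$, and (5) gives $\epsilon\le g\le\Lambda\epsilon$.

Iterating $\mathcal T$ and using the equivalence of norms gives a comparison principle. For any norm $N'$,
$$\mathcal TN'\ge\lambda N'\ \Rightarrow\ g\ge\lambda,\qquad\qquad\mathcal TN'\le\lambda N'\ \Rightarrow\ g\le\lambda.\tag{6}$$
In particular, $g$ is unique.

Let $w$ attain $F_N(z)$. Since $N(w)\le\epsilon|z|\le F_N(z)$,
$$N(Mz+\theta w)\ge F_N(z)-(1-\theta)N(w)\ge\theta F_N(z)\ge\theta gN(x).$$
Together with (6), this proves (2).

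For $\epsilon'>\epsilon$, add to $Mz+w$ a vector of length $(\epsilon'-\epsilon)|z|$ in the same direction. This raises $N$ by at least $(\epsilon'-\epsilon)N(x)/\Lambda$. Hence $g(\epsilon')>g(\epsilon)$ by (6). ∎

## Appendix B. Lower Bound in Every Dimension

We construct the plant during the interaction, as in the resisting oracles of Nemirovski and Yudin (1983). The difficulty is to modify it once per rollout without letting the Lipschitz constants add up. We do this by placing the slopes of different modifications on disjoint sets.

Let $N$ be the norm of Lemma 1, and put
$$\lambda=(1-\kappa)^2g,\qquad\rho=\frac{\kappa}{10\Lambda}\le\frac1{20}.$$
The next lemma treats one time step.

**Lemma 2.** *Let $D>0$ and $D_i=D\rho^i$ for $i\ge-1$. Suppose points $z^i=(x^i,u^i)$ with $\lambda N(x^i)\ge D_i$ arrive one at a time, for $i=0,1,\dots$. Starting from $f_{-1}(z)=Mz$, one can choose a map $f_i=f_{i-1}+h_i$ after seeing $z^i$ so that:*

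*(a) $h_i(z^j)=0$ for $j<i$, and $N(f_i(z^i))\ge D_i$;*

*(b) $|h_i|\le4D_i$ everywhere, and $h_i(z)=0$ whenever $\epsilon|z|\le\kappa D_i/\Lambda$;*

*(c) $f_i-M$ is $\epsilon$-Lipschitz.*

**Proof.** We argue by induction on $i$. Since $\lambda\le\Lambda\epsilon$, and by the choice of $\rho$,
$$\epsilon|z^i|\ge D_i/\Lambda,\qquad 8D_i<\kappa D_{i-1}/\Lambda.\tag{7}$$
Define the closed sets
$$\mathcal A_i=\{z:\kappa D_i/\Lambda\le\epsilon|z|\le8D_i\},\qquad\mathcal E_i=\{z:D_{i-1}/2\le N(f_{i-1}(z))\le D_{i-1}\}.$$

*Case 1: $\epsilon|z^i|\le4D_i$.* By (7) and (b), the ball $\{\epsilon|z|\le8D_i\}$ contains no earlier point, and all earlier $h_j$ vanish on it. Thus $f_{i-1}(z^i)=Mz^i$. By (2), there is $w$ with $|w|\le(1-\kappa)^2\epsilon|z^i|$ and $N(Mz^i+w)\ge\lambda N(x^i)\ge D_i$. Set
$$h_i(z)=w\,\Big(1-\frac{\big||z|-|z^i|\big|}{(1-\kappa)|z^i|}\Big)_+ .$$
This map is supported in $\mathcal A_i$, is $(1-\kappa)\epsilon$-Lipschitz, and satisfies (a) and (b).

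*Case 2: $\epsilon|z^i|>4D_i$.* If $N(f_{i-1}(z^i))\ge D_i$, take $h_i=0$. Otherwise choose $w$ with $|w|=N(w)=D_i$, with its sign chosen so that $N(f_{i-1}(z^i)+w)\ge D_i$. Let $\varphi$ equal $0$ on $[0,\frac12]$, equal $1$ on $[1,\infty)$, and be linear in between. Set
$$h_i(z)=w\;\varphi\Big(\frac{\epsilon|z|}{4D_i}\Big)\Big[1-\varphi\Big(\frac{N(f_{i-1}(z))}{D_{i-1}}\Big)\Big].$$
Then $h_i(z^i)=w$. For $j<i$ we have $N(f_{i-1}(z^j))\ge D_j\ge D_{i-1}$, so $h_i(z^j)=0$. Hence (a) holds, and (b) is immediate.

The first scalar factor is locally constant outside $\mathcal A_i$. It contributes at most $\epsilon/2\le(1-\kappa)\epsilon$ to the Lipschitz constant of $h_i$. The second factor is locally constant outside $\mathcal E_i$. Since $f_{i-1}$ is $\Lambda\epsilon$-Lipschitz, it contributes at most $2\rho\Lambda\epsilon=\kappa\epsilon/5$.

*Proof of (c).* In both cases, the local Lipschitz constant of each $h_j$ at $z$ is at most
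$$(1-\kappa)\epsilon\,\mathbf 1_{\mathcal A_j}(z)+\tfrac15\kappa\epsilon\,\mathbf 1_{\mathcal E_j}(z).$$
The sets $\mathcal A_j$ are pairwise disjoint by (7). So are the sets $\mathcal E_j$. Indeed, if $j<l$ and $z\in\mathcal E_l$, then (b) gives
$$N(f_{j-1}(z))\le D_{l-1}+4\sum_{s=j}^{l-1}D_s\le6D_j<D_{j-1}/2 .$$
Therefore $\sum_{j\le i}h_j$ has local Lipschitz constant at most $\epsilon$ everywhere, which proves (c). ∎

**Proof of Theorem 2.** Assume $x_0\ne0$. Run Lemma 2 separately at each time $t$, with $D=\lambda^{t+1}N(x_0)$, and answer $z_t^i$ by $x_{t+1}^i=f_i(z_t^i)$. The hypothesis of the lemma at time $t$ reads
$$N(x_t^i)\ge\lambda^t\rho^iN(x_0).$$
This holds at $t=0$, and (a) carries it from $t$ to $t+1$.

After rollout $k$, let $e_t$ be the map $f_k-M$ built at time $t$. By (b) and (c), this defines a plant in $\mathcal F_\epsilon$. By (a), it reproduces every answer, so the learner generates exactly these rollouts on it. The bounds $|x|/\Lambda\le N(x)\le|x|$ complete the proof. ∎

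## Appendix C. Lower Bound for Linear Plants

We first turn the failure of robust control into a matrix certificate. It is dual to a quadratic stabilizability condition of the kind studied by Khargonekar et al. (1990).

**Lemma 3.** *If $0<\lambda<g(\epsilon)$, there are $n\times n$ matrices $\Sigma\succeq0$ and $J$ with $\operatorname{tr}\Sigma=1$ such that*
$$J\Sigma J^T\preceq\lambda^{-2}\Sigma,\qquad|G\Sigma^{1/2}|\le\epsilon/\lambda,\qquad\text{where }G=\begin{bmatrix}I\\0\end{bmatrix}-M^TJ .$$

**Proof.** For matrices $\mu,\nu,\omega$ of the same shape with $n$ rows, put $E(\mu,\nu)=|\mu-\hat A^T\nu|^2+|\hat B^T\nu|^2$. We claim that some nonzero triple satisfies
$$\mu\mu^T-\lambda^2(\nu\nu^T+\omega\omega^T)\succeq0,\qquad\epsilon^2(|\nu|^2+|\omega|^2)-E(\mu,\nu)\ge0.\tag{8}$$
Both left sides are linear in the $3n\times3n$ Gram matrix of the rows. The Gram matrices of trace one form a compact convex set. If the claim fails, strict separation gives $X\succeq0$ and $\alpha\ge0$ such that every nonzero triple of vectors satisfies
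$$\mu^TX\mu-\lambda^2(\nu^TX\nu+\omega^TX\omega)+\alpha\big(\epsilon^2|\nu|^2+\epsilon^2|\omega|^2-E(\mu,\nu)\big)<0 .$$
Taking $\nu=\omega=0$ shows that $\alpha>0$, so we normalize $\alpha=1$. Taking $\mu=\nu=0$ gives $Y:=\lambda^2X-\epsilon^2I\succ0$. Taking $\omega=0$ gives $\mu^TX\mu\le\nu^TY\nu+E(\mu,\nu)$.

Write $|v|_S^2=v^TSv$. By least-squares duality,
$$\min_u\big(|z|^2+|Mz|^2_{Y^{-1}}\big)=\max_{\mu,\nu}\big(2\mu^Tx-E(\mu,\nu)-\nu^TY\nu\big)\le|x|^2_{X^{-1}}.$$
For the minimizing $u$ and any $|w|\le\epsilon|z|$,
$$\lambda^{-2}|Mz+w|_{X^{-1}}^2=|Mz+w|^2_{(Y+\epsilon^2I)^{-1}}\le|Mz|^2_{Y^{-1}}+|w|^2/\epsilon^2\le|x|^2_{X^{-1}}.$$
By (6), $g\le\lambda$, a contradiction. This proves the claim.

A nonzero solution of (8) has $\mu\ne0$, so normalize $|\mu|=1$. Then $\nu\nu^T\preceq\lambda^{-2}\mu\mu^T$ and $E(\mu,\nu)\le\epsilon^2/\lambda^2$. Projecting the rows of $\nu$ onto the row space of $\mu$ preserves both inequalities and makes $\nu=J\mu$ for some $J$. Take $\Sigma=\mu\mu^T$. ∎

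**Proof of Theorem 3.** The chain structure below follows the zero-chain method of Carmon et al. (2020). The last step is a rotation argument in the spirit of Chewi et al. (2023).

Put $\lambda=(1-\kappa)^2g(\epsilon)$ and $c=\Lambda/\kappa\ge2$. By (2), $\lambda<g((1-\kappa)\epsilon)$. Apply Lemma 3 with radius $(1-\kappa)\epsilon$.

*Step 1: a base plant.* Use blocks $0,\dots,H$ of $n$ columns each. Let $\mu_0$ equal $\Sigma^{1/2}$ in block $0$. Let $\omega_t$ equal $\lambda^{-t}(\lambda^{-2}\Sigma-J\Sigma J^T)^{1/2}$ in block $t+1$. Both vanish elsewhere. Set $\mu_{t+1}=J\mu_t+\omega_t$. By induction, $\mu_t$ is supported on blocks $0,\dots,t$ and $\mu_t\mu_t^T=\lambda^{-2t}\Sigma$. Hence
$$|\mu_t|=\lambda^{-t},\qquad|G\mu_t|\le(1-\kappa)\epsilon|\mu_{t+1}|,\qquad|\omega_t|\le|\mu_{t+1}| .$$

Now take $k+1$ disjoint groups of these blocks, for $m_1=n(H+1)(k+1)$ columns in total. For $0\le i\le k$, let $\mu_t^i$ and $\omega_t^i$ be $c^i\mu_t$ and $c^i\omega_t$ placed in group $i$. Put $\omega_t^{-1}=0$, and define
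$$e_t(z)=\sum_{i=0}^k\frac{\mu_{t+1}^i}{|\mu^i_{t+1}|^2}\,\big\langle G\mu_t^i-M^T\omega_t^{i-1},\,z\big\rangle .$$
The terms containing $G$ form an orthogonal direct sum of rank-one maps, and so do the terms containing $\omega$. Thus $\|e_t\|\le(1-\kappa)\epsilon+\|M\|/c\le\epsilon$.

Along any trajectory, the definition of $G$ gives
$$\langle\mu^i_{t+1},x_{t+1}\rangle=\langle\mu_t^i,x_t\rangle+\langle\omega_t^i-\omega_t^{i-1},Mz_t\rangle .$$
Summing over $i$, with $\bar\mu_t=\sum_i\mu_t^i$, we obtain
$$\langle\bar\mu_{t+1},x_{t+1}\rangle=\langle\bar\mu_t,x_t\rangle+\langle\omega_t^k,Mz_t\rangle.\tag{9}$$

*Step 2: inputs in the observed span.* Let $x_0=\mu_0^0$. Suppose that each input row lies in the span of the state rows observed so far. Order the blocks $(i,t)$ lexicographically. We claim that $z_t^i$ is supported on blocks up to $(i,t)$.

Indeed, if this holds for $z_t^i$, then all terms of $e_t(z_t^i)$ with index greater than $i$ vanish, because $\omega_t^i$ lies in block $(i,t+1)$. The remaining terms are supported on blocks up to $(i,t+1)$. The claim follows by induction.

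The last term of (9) therefore vanishes in rollout $k$, and $\langle\bar\mu_H,x_H^k\rangle=1$. Since $|\bar\mu_H|^2\le\frac43c^{2k}\lambda^{-2H}$,
$$|x_H^k|\ge\tfrac{\sqrt3}2\,\lambda^Hc^{-k}.\tag{10}$$

*Step 3: arbitrary randomized learners.* The learner chooses $S=dH(k+1)$ input rows in total. Put $m_2=4m_1S$, so that $m=m_1m_2$. Take the direct sum of $m_2$ base plants, and view each row as an $m_1\times m_2$ matrix. The initial state is $\mu_0^0\otimes v$ for a fixed unit vector $v\in\mathbb R^{m_2}$.

Let $O$ be uniform among the orthogonal maps of $\mathbb R^m$ that fix the rows of the initial state. The learner faces the direct sum conjugated by $O$, acting on rows. This action commutes with $M$, so the conjugated plant lies in $\mathcal L_\epsilon$.

Fix the learner's random seed and reveal $O$ one row at a time. Each new input row is determined by the past in the learner's coordinates. Each new state row is determined by the past in the unrotated coordinates. So, conditionally on all rows so far in both coordinate systems, $O$ remains uniform among the orthogonal maps that match them.

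Work in the unrotated coordinates, and let $F$ be the span of the rows so far. If the next input row has a nonzero component in $F^\perp$, the direction of that component is uniform. We may generate this direction by projecting a fresh standard Gaussian vector onto $F^\perp$. This couples the interaction with independent standard Gaussian $m_1\times m_2$ matrices $\gamma_1,\dots,\gamma_S$. Under the coupling, each input row lies in the span of these matrices and the state rows observed so far.

The rows of $\gamma_1,\dots,\gamma_S$ span a uniformly random subspace of $\mathbb R^{m_2}$ of dimension $m_2/4$. The projection of $v$ onto it has expected squared length $1/4$. By Markov's inequality, this squared length is at most $1/2$ with probability at least $1/2$. In that event there is $y\in\mathbb R^{m_2}$ with
$$\gamma_ly=0\ \text{ for all }l,\qquad v^Ty=1,\qquad|y|\le\sqrt2 .$$
Multiply every state row and input row on the right by $y$. By linearity, the result is a sequence of rollouts of the base plant from $\mu_0^0$. It satisfies the span condition of Step 2, so (10) applies to it. Dividing by $|y|$ gives $|x_H^k|\ge\sqrt{3/8}\,\lambda^Hc^{-k}\ge\frac12\lambda^Hc^{-k}$. ∎

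## Appendix D. Iterative Learning Control Results

Write $\|w\|_p^2=\sum_tp_t^2|w_t|^2$, and use the same notation for trajectories and partial sequences. We first find weights for which planning amplifies residuals by less than $1/\epsilon$. The weights decrease rapidly at first, which lets the state grow, and then turn slowly toward exponential increase. The proof uses the localization technique familiar from Schrödinger operators (Cycon et al., 1987).

**Lemma 4.** *Let $\epsilon<\epsilon_{\rm stab}$. There are $\sigma>\epsilon$ and positive weights with $p_0=1$ and $p_t\to\infty$, depending only on $\|M\|,\epsilon,\epsilon_{\rm stab}$, such that for every $T$ the plan (4) satisfies*
$$\|z(w)-z(w')\|_p\le\frac{\|w-w'\|_p}\sigma,\qquad\|z(0)\|_p\le\Big(1+\frac{\|M\|}\sigma\Big)|\xi| .$$

**Proof.** Put $\eta=\min\{\frac12,\frac14(\epsilon_{\rm stab}-\epsilon)\}$ and $\sigma=\epsilon_{\rm stab}-3\eta$. Choose a positive integer $\ell\ge2\|M\|^2/\eta^2$, and define
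$$\beta_t=\max\big\{\|M\|+\epsilon_{\rm stab}+1-t\eta/\ell,\ 1-\eta\big\},\qquad p_{t+1}=p_t/\beta_t .$$
Eventually $\beta_t=1-\eta$, so $p_t\to\infty$.

Let a tilde denote multiplication by $p_t$. When $\xi=0$, the constraints in (4) become
$$\beta_t\tilde x_{t+1}-\hat A\tilde x_t-\hat B\tilde u_t=\tilde w_t,$$
and the plan is their minimum-norm solution. The adjoint of the constraint operator is
$$(\mathcal D\nu)_t=\big(\beta_t\nu_t-\hat A^T\nu_{t+1},\ -\hat B^T\nu_t\big),\qquad t\ge0,$$
where $\nu$ is supported on $\{0,\dots,T-1\}$. We show that $|\mathcal D\nu|\ge\sigma|\nu|$.

For constant $\beta\ge1-\eta$ and finitely supported $\nu$, Parseval's identity and (3) give
$$\sum_{t\in\mathbb Z}\Big(|\beta\nu_t-\hat A^T\nu_{t+1}|^2+|\hat B^T\nu_t|^2\Big)\ge(\epsilon_{\rm stab}-\eta)^2|\nu|^2.\tag{11}$$
Here we used that the singular value in (3) is $1$-Lipschitz in $\zeta$.

For $j\in\mathbb Z$, let $\nu^j$ be the restriction of $\nu$ to $I_j=\{j,\dots,j+\ell-1\}$. We claim that
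$$|\mathcal D\nu^j|\ge(\epsilon_{\rm stab}-2\eta)|\nu^j|.\tag{12}$$
If $j\ge1$, the terms of (11) with $t<0$ vanish for $\nu^j$, and $|\beta_t-\beta_j|\le\eta$ on $I_j$. This gives (12). If $j\le0$, then $\beta_t\ge\|M\|+\epsilon_{\rm stab}$ on the support of $\nu^j$, and (12) follows from the triangle inequality.

Next, observe that
$$(\mathcal D\nu^j)_t-\mathbf 1_{I_j}(t)(\mathcal D\nu)_t=\big(\mathbf 1_{I_j}(t)-\mathbf 1_{I_j}(t+1)\big)\big(\hat A^T\nu_{t+1},\,0\big).$$
Each $t$ lies in $\ell$ of the intervals, and the right side is nonzero for at most two values of $j$. Taking the Euclidean norm over all $(j,t)$ and using (12), we get
$$\sqrt\ell\,(\epsilon_{\rm stab}-2\eta)|\nu|\le\sqrt\ell\,|\mathcal D\nu|+\sqrt2\,\|M\||\nu| .$$
Thus $|\mathcal D\nu|\ge\sigma|\nu|$, and the minimum-norm solution map has norm at most $1/\sigma$.

The plan is linear in $(\xi,w)$, so the first bound follows. For the second, note that $\xi$ contributes $|\xi|$ directly and otherwise acts as a residual $\hat A\xi$ at time $0$. ∎

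Fix $T\ge1$ with $p_T\ge4(\sigma+\|M\|)/(\sigma-\epsilon)$. From now on, all constants depend only on $\|M\|,\epsilon,\epsilon_{\rm stab}$, except where indicated. The algorithm is scale invariant, so within one window we may assume $|\xi|+\delta=1$. (If this sum is zero, all signals are zero.) Define
$$\Phi_t(w)=e_t(z_t(w)),\qquad 0\le t<T .$$
By Lemma 4, $\Phi$ is a contraction in $\|\cdot\|_p$ with factor $q=\epsilon/\sigma<1$, and $\|\Phi(0)\|_p$ is bounded by a constant.

A rollout does not evaluate $\Phi$, because the plant leaves the plan as soon as one residual is wrong. The nested order resolves this. For a tail $\tau=w_{\ge j}$, let $\pi_j(\tau)$ be the unique head $w_{<j}$ that solves $w_t=\Phi_t(w)$ for all $t<j$. It exists by the contraction principle.

**Lemma 5.** *For every $j\le T$ and $b,\eta>0$, there are loop counts $\ell_1,\dots,\ell_j$, depending only on $j,b,\eta$ and the constants, with the following property. Whenever $\|w_{\ge j}\|_p\le b$, the call $\mathrm{Learn}(j)$ ends with $\|w_{<j}-\pi_j(w_{\ge j})\|_p\le\eta$.*

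**Proof.** The case $j=0$ is empty. Assume the statement for $j$, and fix $\tau=w_{>j}$ with $\|\tau\|_p\le b$. For a candidate value $v$ of $w_j$, put
$$\pi(v)=\pi_j(v,\tau),\qquad\Psi(v)=\Phi_j(\pi(v),v,\tau).$$
The contraction property of $\Phi$ gives
$$\|\pi(v)-\pi(v')\|_p^2+\|\Psi(v)-\Psi(v')\|_p^2\le q^2\big(\|\pi(v)-\pi(v')\|_p^2+\|v-v'\|_p^2\big).$$
Hence $\Psi$ is a $q$-contraction and $\pi$ is $q/\sqrt{1-q^2}$-Lipschitz. The fixed point $v^\star$ of $\Psi$ satisfies $(\pi(v^\star),v^\star)=\pi_{j+1}(\tau)$. The fixed-point equation for $\pi_{j+1}(\tau)$ yields
$$\|v^\star\|_p\le\|\pi_{j+1}(\tau)\|_p\le b':=\frac{\|\Phi(0)\|_p+b}{1-q}.$$

If $w_{<j}=\pi(v)$ exactly, the rollout follows the plan through time $j$, so the residual observed at time $j$ is $\Psi(v)$. The observed residual is also $L$-Lipschitz in $w$ for a constant $L$. This follows from Lemma 4 and the fact that the plant is $(\|M\|+\epsilon)$-Lipschitz at each of at most $T$ steps.

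By induction, choose the inner loop counts so that $\mathrm{Learn}(j)$ has accuracy $\eta'\le(1-q)/L$ on tails of norm at most $b+2b'+1$. The successive values $v^0=0,v^1,\dots$ of $w_j$ then satisfy
$$\|v^l-v^\star\|_p\le q^lb'+\frac{L\eta'}{1-q}.$$
This bound also keeps $\|v^l\|_p\le2b'+1$, so the accuracy guarantee applies at every call. After the final call, the error in $w_{\le j}$ is at most
$$\eta'+\Big(1+\frac q{\sqrt{1-q^2}}\Big)\Big(q^{\ell_{j+1}}b'+\frac{L\eta'}{1-q}\Big).$$
This is at most $\eta$ when $\eta'$ is small enough and $\ell_{j+1}$ is large enough. ∎

**Proof of Theorem 4.** Let $w^\circ$ be the fixed point of $\Phi$. Then $z^\circ=z(w^\circ)$ is a trajectory of the plant. With $P^2=\sum_{t<T}p_t^2$, we have $\|w^\circ\|_p\le\epsilon\|z^\circ\|_p+P\delta$. Lemma 4 then gives
$$\|z^\circ\|_p\le\frac{(\sigma+\|M\|)|\xi|+P\delta}{\sigma-\epsilon}.$$
By the choice of $T$, $|x_T^\circ|$ is at most $|\xi|/4$ plus a constant times $\delta$.

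The true trajectory under the inputs of $z(w)$ is Lipschitz in $w$, and it equals $z^\circ$ at $w=w^\circ$. By Lemma 5 with $j=T$, we can choose loop counts so that the committed trajectory stays within $(|\xi|+\delta)/4$ of $z^\circ$ throughout the window. Hence, for a constant $C'$,
$$|x_T|\le\tfrac12|\xi|+C'\delta,\qquad\max_{t\le T}|z_t|\le C'(|\xi|+\delta).\tag{13}$$
The state after $j$ windows therefore has norm at most $2^{-j}|x_0|+2C'\delta$. Fewer than $T$ steps remain after the last complete window, and they affect only the constant. This proves the first assertion.

For the converse, let $\zeta$ attain (3), and let $y$ be a corresponding unit left singular vector. The perturbation
$$\Delta=-yy^*[\hat A-\zeta I\ \ \hat B]$$
has norm $\epsilon_{\rm stab}$. The system $M+\Delta$ satisfies $y^*x_{t+1}=\zeta\,y^*x_t$ for all inputs. From $x_0=y$ we get $|x_t|\ge1$ for all $t$, so $V^\star\to\infty$. Separating real and imaginary parts turns this system into a real perturbation of two copies of the model, with the same norm. If $\zeta$ is real, then $y$ and $\Delta$ can be taken real. ∎

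## Appendix E. The Critical Rate

**Proof of Theorem 1.** Call a pair $(H_0,k_0)$ *contracting* if some learner with horizon $H_0\ge1$ and $k_0$ practice rollouts has the following guarantee. Uniformly over $\mathcal F_\epsilon$ and unit $x_0$, its scored trajectory is bounded and ends with $|x_{H_0}|\le1/2$. Define
$$r^\star=\inf\{k_0/H_0:(H_0,k_0)\text{ is contracting}\}.$$
This definition does not involve the cost. By (13), $(T,K)$ is contracting, so $r^\star\le K/T$.

Learners can be concatenated in time. The scored rollout of one segment continues as rollout $0$ of the next, and its inputs are replayed in all later rollouts. Both the horizons and the numbers of practice rollouts add.

*The lower bound on $r^\star$.* Concatenate a contracting pair $j$ times and apply Theorem 2. With $\lambda$ and $\rho$ as in Appendix B,
$$2^{-j}\ge\Lambda^{-1}\lambda^{jH_0}\rho^{jk_0}.$$
Letting $j\to\infty$ gives $k_0/H_0\ge\log\lambda/\log(1/\rho)$, which is the stated bound. Since $g>1$, it is positive for small $\kappa$.

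*The case $r<r^\star$.* We have $W\ge1$. If the claim fails, there are learners with $\lfloor rH\rfloor$ practice rollouts and cost ratio $e^{o(H)}$ along a sequence $H\to\infty$. By Theorem 4, $V^\star$ is bounded uniformly in $H$, the plant and unit $x_0$. So the scored trajectories of these learners are uniformly of size $e^{o(H)}$.

Append $j=o(H)$ windows of Algorithm 1, enough to bring the final state to norm at most $1/2$. The pair $(H+jT,\lfloor rH\rfloor+jK)$ is contracting, and its rate tends to $r<r^\star$. This is a contradiction.

*The case $r>r^\star$.* Choose a contracting pair with $r_0=k_0/H_0<r$. Concatenate it, using zero inputs on any remainder. For every horizon $H'$ and start state $\xi$, this gives a learner with at most $r_0H'$ practice rollouts and cost at most $C_1|\xi|^2$. The constant $C_1$ does not depend on $H'$.

Let $c>0$ be the smallest eigenvalue among $Q$ and $R$. For unit $x_0$ we have $c\le V^\star\le C_1$. Fix $\eta>0$, put $S=\lceil C_1/(c\eta)\rceil$, and let $H\ge S$. An optimal trajectory satisfies $\sum_{t<S}|z_t|^2\le C_1/c$, so it has $|x_s|^2\le\eta$ for some $s<S$.

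For $s<S$ and inputs $u=(u_0,\dots,u_{S-1})$, define the observable quantity
$$U_s(u)=\sum_{t<s}\big(x_t^TQx_t+u_t^TRu_t\big)+C_1|x_s|^2 .$$
On the ball $|u|^2\le C_1/c$, these functions are Lipschitz uniformly over plants and unit $x_0$. Their minimum over $(s,u)$ is at most $V^\star+C_1\eta$. Rolling out a finite net of this ball, of size independent of $H$, therefore finds $(s,u)$ with
$$U_s(u)\le V^\star+(C_1+1)\eta .$$

Commit the first $s$ inputs of $u$, and run the concatenated learner from time $s$. The resulting cost is at most $U_s(u)$. The number of practice rollouts is at most $r_0H+O(1)$, which is below $\lfloor rH\rfloor$ for large $H$. Any unused rollouts repeat the final one. Hence
$$\limsup_{H\to\infty}W(H,\lfloor rH\rfloor)\le1+\frac{(C_1+1)\eta}c .$$
Letting $\eta\to0$ completes the proof. ∎
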